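# A Direct Proof of Efficient Set Convergence in Discrete Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider infinite acyclic decision networks with bounded out-degrees and uniformly convergent costs. Ryan, Bean and Smith showed that, under weak reachability, the sets of finite horizon efficient strategies converge to the set of infinite horizon optimal strategies. We give a short, self-contained proof of their theorem, based on a cost gap among finitely many initial paths and a single exchange of paths. No results on compact spaces, limits of sets or nearest-point selections are used. Their lexicographic tie-breaking rule and stopping rule follow in a few lines each.

---

A planner facing an unbounded horizon needs to commit only to the first few decisions, and usually chooses them by solving a finite horizon problem. When several strategies are optimal, the solutions of longer and longer problems may alternate among them forever. One would like to know two things:

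1. (Agreement) Do long finite horizon problems propose exactly the optimal initial decisions?
2. (Selection) Can ties be broken so that the proposal eventually stops changing?

Ryan, Bean and Smith [1992] answered both questions for *efficient* strategies, which reach their own node at the horizon at least cost. Their main theorem states that, under weak reachability, the efficient sets converge to the optimal set in the Hausdorff metric. They deduce that the lexicographically least efficient strategies converge, and they supply a stopping rule.

Their proof passes through the topology of the strategy space. It uses the compactness of that space, a lemma showing that the solution sets are closed, the description of Hausdorff convergence by upper and lower limits of sets (Schochetman and Smith 1989), and a value convergence theorem of Bean and Smith [1993]. The tie-breaking results need three further steps: a convergence theorem for nearest-point selections, a lemma identifying lexicographic order with distance from the origin, and a translation of set convergence back into agreement of decisions. Later work on efficient solutions treats average cost and other criteria for divergent costs (Schochetman and Smith 1998, 2005), and Lortz et al. [2015] characterize when an optimal initial decision can be finitely detected. We know of no later simplification of the original proof.

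In this paper we prove agreement of decisions directly. A strategy whose cost is close enough to optimal must begin like an optimal strategy. Under weak reachability, every distant node lies on such a strategy. Substituting any cheapest path to that node does not raise the cost, so that path also begins like an optimal strategy. Set convergence and lexicographic convergence are both read off from this conclusion.

The ingredients are classical. Separating finitely many decisions by a cost gap is familiar from the turnpike and forecast horizon literature (Shapiro 1968; Bès and Sethi 1988). The arc-by-arc extension in Lemma 1, which is all that remains of compactness, is the argument of König [1927]. Lemma 2 is a form of the half of Bean and Smith's theorem that we need, and we prove it in full. The exchange in Theorem 6(ii) is due to Ryan, Bean and Smith. Our contribution is the shorter route to their results.

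Section 1 describes the model. Section 2 proves the convergence theorem, and Section 3 derives the tie-breaking and stopping rules. Section 4 records a horizon bound for a class of discounted problems, and Section 5 concludes. Our Theorems 3 and 4, Corollary 5 and Theorem 6 contain, respectively, Theorems 4 and 6, Corollary 7 and Theorem 8 of Ryan, Bean and Smith, as numbered in their April 1989 manuscript.

## 1 Problem Statement and Assumptions

We use the model of Ryan, Bean and Smith. The decision network has nodes $0,1,2,\ldots$, each reachable from the root $0$. Every arc, or *decision*, leads to a higher numbered node and has a real cost. Every node has at least one and at most $M+1$ outgoing arcs. Node $i$ has an *epoch* $T_i$, and the epochs increase to infinity with $i$.

A *strategy* is an infinite path from the root, and an *initial path* is a finite one. The decisions available after any initial path carry distinct indices from $\{0,\ldots,M\}$, so a strategy may be written as a sequence of indices $\pi=(\pi_1,\pi_2,\ldots)$. Such sequences are ordered lexicographically, by the first place at which they differ. For a strategy $\pi$ and a set $S$ of strategies, put

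$$\pi[L]=(\pi_1,\ldots,\pi_L),\qquad S[L]=\{\pi[L] : \pi\in S\}.$$

The cost $f_\pi$ is the sum of the arc costs along $\pi$. This series is assumed to converge uniformly over all strategies. Let $f=\inf_\pi f_\pi$, and let $\Pi^*$ be the set of *optimal* strategies, those of cost $f$.

Let $g(i)$ be the least cost of the finitely many initial paths ending at $i$. Let $g(|i)$ be the infimum of $f_\pi$ over strategies passing through $i$, so that $g(|i)\ge f$. A strategy is *optimal to* $i$ if it reaches $i$ at cost $g(i)$. It is $T$*-efficient* if it is optimal to $i(\pi,T)$, its first node with epoch at least $T$. The set of $T$-efficient strategies is denoted by $\bar\Pi(T)$.

**Definition:** *A sequence of nodes $i_n\to\infty$ is* weakly reachable *if the following holds for each $\epsilon>0$. For all large $n$ there are a node $i_n^*$ on some optimal strategy and a path of cost $c_n$ from $i_n^*$ to a node $i_n'$ such that*

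$$g(|i_n)\le g(|i_n')+\epsilon,$$

*with $i_n^*\to\infty$ and $c_n\to0$.*

Fix any $\beta\in(0,1)$ and let $\rho(\pi,\sigma)=\sum_{n\ge1}\beta^n|\pi_n-\sigma_n|$. The Hausdorff distance $h(S,S')$ between nonempty sets of strategies is the supremum, over points of either set, of the $\rho$-distance to the other set. Summing a geometric series shows that

$$S[L]=S'[L]\quad\Longrightarrow\quad h(S,S')\le \frac{M\beta^{L+1}}{1-\beta}. \tag{1}$$

We will use three immediate properties of the model.

**P1.** *Distant nodes take many decisions to reach.* For each $K$, only finitely many initial paths have at most $K$ arcs. Hence, for all large $i$, every initial path ending at $i$ has more than $K$ arcs.

**P2.** *Late decisions matter little.* By uniform convergence, for each $\epsilon>0$ there is a $K(\epsilon)$ such that strategies sharing their first $K(\epsilon)$ decisions differ in cost by less than $\epsilon$. Together with P1, this shows that costs are bounded, so $f$ is finite.

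**P3.** *Paths can be spliced.* Suppose $\pi$ is optimal to $i$ and $\sigma$ passes through $i$. The strategy that follows $\pi$ up to $i$ and $\sigma$ afterwards costs at most $f_\sigma$, and it costs strictly less unless $\sigma$ is also optimal to $i$. In particular, an optimal strategy is optimal to each of its nodes, so $\Pi^*\subseteq\bar\Pi(T)$ for every $T$.

## 2 Convergence of the Efficient Sets

We first show that nearly optimal strategies begin optimally. This does not require reachability.

**Lemma 1** *The set $\Pi^*$ is nonempty and has a lexicographically least element $\pi^*$. For each $L$ there is a $\delta_L>0$ such that every strategy $\sigma$ with $f_\sigma<f+\delta_L$ satisfies $\sigma[L]\in\Pi^*[L]$.*

**Proof:** For an initial path $p$, let $v(p)$ be the infimum of the costs of strategies beginning with $p$. Call $p$ *tight* if $v(p)=f$. The empty path is tight, as is every initial path of an optimal strategy.

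Since $v(p)$ is the minimum of $v$ over the finitely many one-arc extensions of $p$, a tight path has a tight one-arc extension. Starting from any tight path, repeatedly take the tight extension of lowest index. For every $\epsilon>0$, the resulting strategy shares its first $K(\epsilon)$ decisions with a strategy of cost less than $f+\epsilon$, so by P2 it costs less than $f+2\epsilon$. It is therefore optimal. Starting from the empty path, this construction gives $\pi^*$.

Thus $\Pi^*[L]$ is exactly the set of tight paths with $L$ arcs. Take $\delta_L$ to be the least value of $v(p)-f$ over the finitely many other initial paths with $L$ arcs, or $1$ if there are none. ∎

Next we show that every distant node lies on a nearly optimal strategy.

**Lemma 2** *If the sequence $0,1,2,\ldots$ of all nodes is weakly reachable, then $g(|n)\to f$ as $n\to\infty$.*

**Proof:** Given $\epsilon>0$, take $i_n^*$ and $i_n'$ from the definition, with $i_n=n$. Follow an optimal strategy to $i_n^*$, take the given path to $i_n'$, and continue arbitrarily. Since $i_n^*\to\infty$, P1 shows that for large $n$ this strategy shares its first $K(\epsilon)$ decisions with the optimal one. By P2 it costs less than $f+\epsilon$. Hence, for large $n$,

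$$f\le g(|n)\le g(|i_n')+\epsilon<f+2\epsilon. \qquad ∎$$

One splice now gives the main theorem.

**Theorem 3** *Suppose every sequence of nodes tending to infinity is weakly reachable. Then, for each $L$,*

$$\bar\Pi(T)[L]=\Pi^*[L]\quad\text{for all sufficiently large }T. \tag{2}$$

*Consequently $h(\bar\Pi(T),\Pi^*)\to0$ as $T\to\infty$.*

**Proof:** By Lemma 2 and P1, there is an $m$ such that, for every $i>m$, we have $g(|i)<f+\delta_L$ and every initial path ending at $i$ has more than $L$ arcs.

Let $T>T_m$ and $\pi\in\bar\Pi(T)$. Then $\pi$ is optimal to the node $i=i(\pi,T)$, and $i>m$. Choose a strategy $\sigma$ through $i$ with $f_\sigma<f+\delta_L$. The strategy that follows $\pi$ up to $i$ and $\sigma$ afterwards begins with $\pi[L]$, and by P3 it costs less than $f+\delta_L$. Lemma 1 gives $\pi[L]\in\Pi^*[L]$.

Since also $\Pi^*\subseteq\bar\Pi(T)$, this proves (2). As $L$ is arbitrary, convergence follows from (1). ∎

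Reachability entered this proof only through the limit $g(|i)\to f$. The same limit holds when the cost of reaching a node is monotone in its epoch.

**Theorem 4** *Suppose that $T_i<T_j$ implies $g(i)\le g(j)$. Then $g(i)\le f$ for all $i$, and the conclusions of Theorem 3 hold.*

**Proof:** As $j$ runs through the nodes of $\pi^*$, P3 shows that $g(j)$ runs through the partial sums of $f_{\pi^*}=f$. Monotonicity then gives $g(i)\le f$ for every $i$. A strategy optimal to $i$ costs $g(i)$ plus the tail of its series after $i$. By P1 and uniform convergence, these tails tend to zero as $i\to\infty$. Hence $g(|i)\to f$, and the proof of Theorem 3 applies. ∎

## 3 The Tie-Breaking Algorithm

Call the part of a strategy $\pi$ up to $i(\pi,T)$ its $T$*-path*. Whether $\pi$ is $T$-efficient depends only on this path, so we may speak of efficient $T$-paths. There are finitely many $T$-paths, because finitely many nodes have epoch below $T$, and no $T$-path extends another. Thus $\bar\Pi(T)$ has a lexicographically least element $\bar\pi(T)$, obtained by continuing the least efficient $T$-path with decisions of lowest index.

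**Corollary 5** *Under the hypothesis of Theorem 3 or of Theorem 4, for each $L$ we have $\bar\pi(T)[L]=\pi^*[L]$ for all sufficiently large $T$. In particular, $\bar\pi(T)\to\pi^*$.*

**Proof:** The strings $\bar\pi(T)[L]$ and $\pi^*[L]$ are the lexicographically least elements of the two sides of (2). ∎

Among efficient $T$-paths with the same last node, retain only the lexicographically least. Let $\tilde\Pi(T)\subseteq\bar\Pi(T)$ be the set of all strategies that begin with a retained path. Given $L$ and horizons $t_n\to\infty$, the algorithm of Ryan, Bean and Smith can be stated as follows.

**Tie-Breaking Algorithm**

For $n=1,2,\ldots$:

1. Compute the retained $t_n$-paths, which determine $\tilde\Pi(t_n)$ and $\bar\pi(t_n)$.
2. If every member of $\tilde\Pi(t_n)$ begins with $\bar\pi(t_n)[L]$, stop and return this string.

**Theorem 6**

(i) *Under the hypothesis of Theorem 3 or of Theorem 4, if all optimal strategies share their first $L$ decisions, then the algorithm stops.*

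(ii) *Whenever the algorithm stops, it returns $\pi^*[L]$. This requires neither reachability nor monotonicity.*

**Proof:**

(i) By (2), for large $n$ every member of $\bar\Pi(t_n)$ begins with $\pi^*[L]$, so the test in step 2 is passed.

(ii) By P3, $\pi^*$ is $t_n$-efficient. If a lexicographically smaller efficient $t_n$-path ended at the same node, splicing it into $\pi^*$ would give a lexicographically smaller optimal strategy, which is impossible. Hence $\pi^*\in\tilde\Pi(t_n)$ for every $n$, and the test in step 2 applies to $\pi^*$ itself. ∎

## 4 Application to Capacity Expansion

Ryan, Bean and Smith obtain the monotonicity hypothesis of Theorem 4 in capacity expansion by pruning dominated nodes. When costs are discounted, the gap in Lemma 1 also bounds the horizon needed for agreement.

**Corollary 7** *Suppose the network satisfies the assumptions of Section 1 and the hypothesis of Theorem 4. Suppose also that there are constants $B,\alpha>0$ such that, for each node $i$, every infinite path starting at $i$ costs at most $Be^{-\alpha T_i}$. Then every $T$-efficient strategy costs at most $f+Be^{-\alpha T}$, and $\bar\Pi(T)[L]=\Pi^*[L]$ whenever*

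$$T>\frac1\alpha\ln\frac{B}{\delta_L}.$$

**Proof:** For $\pi\in\bar\Pi(T)$ and $i=i(\pi,T)$, Theorem 4 gives $f_\pi\le g(i)+Be^{-\alpha T_i}\le f+Be^{-\alpha T}$. For the stated $T$ this is less than $f+\delta_L$. Apply Lemma 1 and P3. ∎

For example, suppose that each facility costs at most $F>0$, installations are at least $\tau>0$ time units apart, and costs are discounted continuously at rate $\alpha$. Then the tail condition holds with $B=F/(1-e^{-\alpha\tau})$. The gap $\delta_L$ depends on data over the whole infinite horizon, so this bound does not replace the stopping rule.

## 5 Conclusions

In the discrete model, efficient set convergence comes down to an equality between two finite sets of initial decisions. Weak reachability puts each distant node on a strategy whose cost is within the gap $\delta_L$ of optimal, and one splice carries that property to every cheapest path to the node. Proving the equality first makes Hausdorff convergence a geometric series estimate. It also reduces the convergence of the tie-breaking rule to the fact that equal sets have the same least element.

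## References

Bean, J. C. and R. L. Smith. 1993. Conditions for the Discovery of Solution Horizons. *Mathematical Programming* **59**, 215-229.

Bès, C. and S. P. Sethi. 1988. Concepts of Forecast and Decision Horizons: Applications to Dynamic Stochastic Optimization Problems. *Mathematics of Operations Research* **13**, 295-310.

König, D. 1927. Über eine Schlussweise aus dem Endlichen ins Unendliche. *Acta Scientiarum Mathematicarum (Szeged)* **3**, 121-130.

Lortz, T. D., I. S. Dolinskaya, A. Ghate and R. L. Smith. 2015. Solvability in Infinite Horizon Optimization. *Operations Research Letters* **43**, 498-503.

Ryan, S. M., J. C. Bean and R. L. Smith. 1992. A Tie-Breaking Rule for Discrete Infinite Horizon Optimization. *Operations Research* **40**, S117-S126.

Schochetman, I. E. and R. L. Smith. 1989. Infinite Horizon Optimization. *Mathematics of Operations Research* **14**, 559-574.

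Schochetman, I. E. and R. L. Smith. 1998. Existence and Discovery of Average Optimal Solutions in Deterministic Infinite Horizon Optimization. *Mathematics of Operations Research* **23**, 416-432.

Schochetman, I. E. and R. L. Smith. 2005. Optimality Criteria for Deterministic Discrete-Time Infinite Horizon Optimization. *International Journal of Mathematics and Mathematical Sciences* **2005**, 57-80.

Shapiro, J. F. 1968. Turnpike Planning Horizons for a Markovian Decision Model. *Management Science* **14**, 292-300.
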